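\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Zed}{\mathbb{Z}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\Prev}{\mathtt{X}^{-1}}
\newcommand{\U}{\mathbin{\mathtt{U}}}
\newcommand{\Since}{\mathbin{\mathtt{S}}}
\newcommand{\PLTL}{\mathrm{PLTL}[\mathtt{C}]}
\newcommand{\MC}{\mathrm{MC}(\PLTL,\mathcal{CFS})}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\td}{\mathit{td}}
\newcommand{\source}{\mathit{source}}
\newcommand{\target}{\mathit{target}}
\newcommand{\guard}{\mathit{guard}}
\newcommand{\effect}{\mathit{effect}}
\newcommand{\from}{\mathit{from}}

\title{Peeling Loops: a Short Proof that Model-checking\\
Past LTL over Flat Counter Systems is NP-complete}
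\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demri, Dhar and Sangnier proved that it is NP-complete to decide whether a flat
counter system, whose updates add constant vectors, has a run satisfying a
formula of LTL with past-time operators and linear constraints on counters.
Their proof combines a stuttering theorem, an algorithm for ultimately periodic
words, and an unfolding that removes disjunctions from guards. We prove the same
theorem without these three ingredients. We label each position of a run with
the subformulae true there. Along a repeated block, a temporal operator can
disturb the repetition only in the first or in the last copy. It follows that
the labelled run is a product of polynomially many powers of short words, and
the correctness of such a product is a system of linear inequalities on its
exponents. The upper bound uses one external fact, namely that integer linear
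programming is in NP.
\end{abstract}

\section{Introduction}

\paragraph{Flat counter systems.}
A counter system is a finite control graph whose transitions test and update
variables ranging over the natural numbers. Two counters already make
reachability undecidable~\cite{Minsky}. A well-studied remedy is
\emph{flatness}, which forbids two simple cycles through the same control
state~\cite{CJ98,FL02,LS05}. In this paper, updates add constant vectors and
guards are Boolean combinations of linear constraints. For such flat systems,
temporal model-checking was first solved by a costly translation into Presburger
arithmetic~\cite{DFGD10}. Without counters and past-time operators, the
existence of a run satisfying an LTL formula is NP-complete~\cite{KF11}.
Demri, Dhar and Sangnier~\cite{DDS12} showed that it remains so with counters,
past-time operators and counter constraints in formulae. This problem is denoted
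by $\MC$.

\paragraph{Earlier proofs of the upper bound.}
A witness run may have to repeat a loop exponentially many times. The proof
in~\cite{DDS12} therefore evaluates the formula on a shortened run and the
counters on the full one. To relate the two, it extends the stuttering theorem
of~\cite{KS05} to Past LTL, by a case analysis over five zones of positions in
two words. It also unfolds path schemas, by means of term maps and skeletons,
so that guards become conjunctive and constraints can be read as propositions.
The unfoldings must be shown equivalent to the original schema and recognizable
in polynomial time. The algorithm of~\cite{LMS02} for ultimately periodic words
and the existence of small integer solutions~\cite{BT76} complete the argument.

The later treatments that we know of rely on this work. The framework
of~\cite{DDS13} imports both the unfolding and the stuttering theorem, and the
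extension to affine updates in~\cite{IS16} imports the stuttering theorem.
Closest to our approach are the \emph{augmented path schemas} of Decker,
Habermehl, Leucker, Sangnier and Thoma~\cite{DHLST17}, which Decker and
Pirogov~\cite{DP19} extended to counter systems. These schemas are labelled by
subformulae and subject to consistency conditions. They are designed for
future-time logics with counting, and the bounds obtained on their size are
exponential. In~\cite{DHLST17}, their non-emptiness is decided by calling the
theorem of~\cite{DDS12}.

\paragraph{Our contributions.}
We give a short proof that $\MC$ is NP-complete (Theorem~\ref{thm:main}). The
setting is that of~\cite{DDS12}: the number of counters is part of the input,
integers are in binary, guards may contain disjunctions, and past and future
operators are nested freely. The result is theirs; only the proof is new.

We never shorten the run and never transform the system. After moving the
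guards and the control graph into the formula
(Section~\ref{sec:definitions}), we proceed in three steps.
\begin{enumerate}
\item If the atoms repeat along consecutive copies of a loop, then so does a
formula of temporal depth $d$, once $d$ copies are peeled off each end
(Section~\ref{sec:peeling}).
\item Hence every run, labelled with its true subformulae, has the form
$u_1^{y_1}\cdots u_{m-1}^{y_{m-1}}u_m^\omega$ with $u_1\cdots u_m$ of polynomial
length (Section~\ref{sec:schemas}).
\item For any words $u_1,\dots,u_m$, the exponents that give a correctly
labelled witness run are the solutions of a linear system
(Section~\ref{sec:system}).
\end{enumerate}
The algorithm guesses the words and solves the system
(Section~\ref{sec:main}). Step~1 is a statement about a single word, which is
why its proof takes only a few lines. Step~3 applies to arbitrary words, so the
algorithm need not check that its guess is an unfolding of anything.

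Several ideas are borrowed. Step~1 is a two-sided version, for finitely many
copies, of the observation that truth values of Past LTL on a word $uv^\omega$
become periodic after a number of copies of $v$ bounded by the temporal
depth~\cite{LMS02,Markey04}. It is also a relative of the stuttering theorems
of~\cite{KS05,DDS12}. Labelling schemas by subformulae comes
from~\cite{DHLST17,DP19}, and our consistency conditions are the classical
tableau conditions~\cite{SC85,LPZ85}. The decomposition of paths into loops and
the use of monotonicity and convexity along a loop are as in~\cite{DDS12}. What
we add is the polynomial bound on the fully labelled run, and the observation
that this bound suffices. Everything used for the upper bound is proved below,
except that integer linear programming is in NP.

\section{Flat Counter Systems and Past LTL}
\label{sec:definitions}

Integers are written in binary and positions in words start at $0$. We write
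$|\cdot|$ for both length and cardinality.

\subsection{Counter Systems}

Let $x=(x_1,\dots,x_n)$ be a tuple of counters. A \emph{guard} is built with
$\wedge$ and $\vee$ from comparisons $a\cdot x\sim b$, where $a\in\Zed^n$,
$b\in\Zed$ and ${\sim}\in\{=,\le,\ge,<,>\}$. A \emph{counter system} $S$ has a
finite set $Q$ of states, a finite set $\mathbf{l}(q)$ of propositions for each
state $q$, and a finite set $\Delta$ of transitions. A transition $\delta$ has
two endpoints $\source(\delta),\target(\delta)\in Q$, a guard $\guard(\delta)$
and an update in $\Zed^n$. For $u\in\Delta^*$, the sum of the updates in $u$ is
denoted by $\effect(u)$.

A \emph{path} is a word over $\Delta$ in which each transition starts where the
previous one ends. A non-empty finite path from $q$ to $q$ is a \emph{closed
path at $q$}. It is a \emph{simple cycle} if it repeats no transition. The
system is \emph{flat} if each state lies on at most one simple cycle, up to
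rotation. The class of flat counter systems is denoted by $\mathcal{CFS}$.

Fix an initial configuration $c_0=\langle q_0,v_0\rangle\in Q\times\Nat^n$.
Every word $w=\delta_0\delta_1\cdots\in\Delta^\omega$, whether or not it is a
path, determines the counter vectors
\[
v_i=v_0+\effect(\delta_0\cdots\delta_{i-1})\in\Zed^n .
\]
The word $w$ is a \emph{run from $c_0$} if it is a path starting at $q_0$ and,
for all $i$, the vector $v_i$ belongs to $\Nat^n$ and satisfies
$\guard(\delta_i)$.

\subsection{Past LTL with Arithmetical Constraints}

With $p$ ranging over propositions and $g$ over guards, the logic $\PLTL$ has
the syntax
\[
\phi::=p\mid g\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid
\X\phi\mid\phi\U\phi\mid\Prev\phi\mid\phi\Since\phi .
\]
We interpret formulae on all words $w=\delta_0\delta_1\cdots\in\Delta^\omega$.
On runs, this is the usual semantics. The Boolean clauses are standard and the
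others are
\[
\begin{array}{lcl}
w,i\models p&\text{iff}&p\in\mathbf{l}(\source(\delta_i)),\\
w,i\models g&\text{iff}&v_i\text{ satisfies }g,\\
w,i\models\X\alpha&\text{iff}&w,i+1\models\alpha,\\
w,i\models\Prev\alpha&\text{iff}&i>0\text{ and }w,i-1\models\alpha,\\
w,i\models\alpha\U\beta&\text{iff}&\text{for some }j\ge i,\ w,j\models\beta
  \text{ and }w,k\models\alpha\text{ whenever }i\le k<j,\\
w,i\models\alpha\Since\beta&\text{iff}&\text{for some }j\le i,\ w,j\models\beta
  \text{ and }w,k\models\alpha\text{ whenever }j<k\le i.
\end{array}
\]
We write $\top$ for $0\cdot x\ge0$, $\mathtt{F}\alpha$ for $\top\U\alpha$ and
$\mathtt{G}\alpha$ for $\neg\mathtt{F}\neg\alpha$. The \emph{temporal depth}
$\td(\phi)$ is the nesting depth of temporal operators in $\phi$. The problem
$\MC$ is the following.
\begin{description}
\item[Input:] A flat counter system $S$, a configuration $c_0$ and a $\PLTL$
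formula $\phi$ over the counters of $S$.
\item[Output:] Is there a run $w$ from $c_0$ with $w,0\models\phi$?
\end{description}

\subsection{From Runs to Labelled Words}

We also allow a transition $\delta$ as an atomic formula, with
$w,i\models\delta$ iff $\delta_i=\delta$. Being a run can then be expressed in
the logic.

\begin{lemma}\label{lem:formula}
From $S$, $q_0$ and $\phi$ one can compute in polynomial time a formula $\Phi$
such that, for all $w\in\Delta^\omega$, we have $w,0\models\Phi$ iff $w$ is a
run from $c_0$ and $w,0\models\phi$. The atoms of $\Phi$ are transitions and
inequalities $a\cdot x\ge b$, and its Boolean connectives are $\neg$ and
$\wedge$.
\end{lemma}

\begin{proof}
Let $\from(q)$ be the disjunction of the transitions with source $q$, an empty
disjunction being $\neg\top$. By the definition of runs, the formula
\[
\phi\wedge\from(q_0)\wedge\mathtt{G}\Big(\bigwedge_{j=1}^n x_j\ge0\ \wedge\
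\bigwedge_{\delta\in\Delta}\big(\delta\rightarrow(\guard(\delta)\wedge
\X\,\from(\target(\delta)))\big)\Big)
\]
has the required meaning. Replace each proposition $p$ by the disjunction of the
$\from(q)$ with $p\in\mathbf{l}(q)$, and each comparison by a Boolean
combination of at most two inequalities $a\cdot x\ge b$. Finally, express $\vee$
and $\rightarrow$ with $\neg$ and $\wedge$.
\end{proof}

From now on we fix an instance and its formula $\Phi$. Let $\Sub$ be the set of
subformulae of $\Phi$, let $N=|\Sub|$, and let $\Sigma=\Delta\times2^{\Sub}$.
The \emph{labelling} of $w=\delta_0\delta_1\cdots$ is the word
$\widehat w\in\Sigma^\omega$ whose letter at position $i$ is
\[
\big\langle\,\delta_i,\ \{\psi\in\Sub: w,i\models\psi\}\,\big\rangle .
\]

\section{Peeling Lemma for Past LTL}
\label{sec:peeling}

Fix a word $w\in\Delta^\omega$. Given formulae $\alpha$ and $\beta$, call a
position \emph{decisive} if it does not satisfy $\alpha\wedge\neg\beta$. The
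semantics of the binary operators can be restated as follows.
\begin{itemize}
\item[$(\dagger)$] $\alpha\U\beta$ holds at $i$ iff there is a decisive position
$\ge i$ and $\beta$ holds at the first one. Likewise, $\alpha\Since\beta$ holds
at $i$ iff there is a decisive position $\le i$ and $\beta$ holds at the last
one.
\end{itemize}

A \emph{stretch} is a finite or infinite sequence of adjacent intervals of
positions, all of the same finite positive length. These intervals are its
\emph{rounds}. The \emph{offset} of a position is its distance from the start of
its round. A formula is \emph{uniform} on a stretch if its truth value at the
positions of the stretch depends only on their offset. An infinite stretch has
no last round, so removing its last rounds leaves it unchanged.

For instance, let $w=(\gamma\delta)^k\delta^\omega$ with $\gamma\ne\delta$, and
take the $k$ copies of $\gamma\delta$ as rounds. The atom $\gamma$ is uniform.
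The formula $\X\gamma$ is true at offset $1$ in every round but the last. The
next lemma says that nothing worse ever happens.

\begin{lemma}[Peeling]\label{lem:peeling}
Let $\alpha$ and $\beta$ be uniform on a stretch. Then $\X\alpha$ and
$\alpha\U\beta$ are uniform on the stretch without its last round, and
$\Prev\alpha$ and $\alpha\Since\beta$ are uniform on the stretch without its
first round.
\end{lemma}

\begin{proof}
Let $i$ lie in a round other than the last. Then $i+1$ lies in the stretch, at
an offset determined by that of $i$. This settles $\X\alpha$.

Within the stretch, being decisive depends only on the offset. If some offset is
decisive, then the first decisive position $\ge i$ lies in the round of $i$ or
in the next one. Its offset, and hence the value of $\beta$ there, is determined
by the offset of $i$. If no offset is decisive, then the first decisive position
$\ge i$ is the same for all $i$ in the stretch, or exists for none of them. In
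both cases, $(\dagger)$ settles $\alpha\U\beta$.

For $\Prev\alpha$ and $\alpha\Since\beta$, exchange left and right.
\end{proof}

\begin{corollary}\label{cor:peeling}
If all atoms of a formula $\psi$ are uniform on a stretch, then $\psi$ is
uniform on the stretch without its first $\td(\psi)$ and its last $\td(\psi)$
rounds.
\end{corollary}

\begin{proof}
Use induction on $\psi$. Uniformity is preserved by Boolean connectives and by
removing rounds at either end. For temporal operators, apply
Lemma~\ref{lem:peeling}.
\end{proof}

\section{Short Schemas for Labelled Runs}
\label{sec:schemas}

A \emph{power} is a word $u^k$, where $u$ is finite and non-empty and $k$ is a
positive integer or $\omega$. We begin with the standard description of paths in
a flat graph. This is the only place where the upper bound uses flatness.

\begin{lemma}\label{lem:flat}
Every infinite path of a flat counter system is a product of at most $2|Q|$
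powers of words of length at most $|Q|$.
\end{lemma}

\begin{proof}
Call a transition \emph{returning} if its source is reachable from its target.
A returning transition from $q$, followed by a shortest path back to $q$, is a
simple cycle that leaves $q$ only once. By flatness, each state is therefore the
source of at most one returning transition.

Suppose that there is a closed path at $q$, and let $c$ be a shortest one. It
leaves no state twice, so $|c|\le|Q|$. Closed paths consist of returning
transitions, so every closed path at $q$ is a prefix of $c^\omega$, and thus a
power of $c$.

We show by induction on $s$ that an infinite path visiting at most $s$ states
needs at most $2s$ powers. Let $q$ be its first state. If $q$ is visited
infinitely often, the path is $c^\omega$. Otherwise it is $\delta w'$ or
$c^k\delta w'$, where $\delta$ is its last transition with source $q$. The path
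$w'$ avoids $q$, so the induction hypothesis applies to it.
\end{proof}

A \emph{schema} is a tuple $P=\langle u_1,\dots,u_m\rangle$ of words in
$\Sigma^+$, with $m\ge1$. Its \emph{length} is $|P|=|u_1\cdots u_m|$. For a
tuple $y=(y_1,\dots,y_{m-1})$ of positive integers, we put
\[
P(y)=u_1^{y_1}\cdots u_{m-1}^{y_{m-1}}\,u_m^\omega .
\]

\begin{proposition}\label{prop:short}
Let $S$ be flat and let $K=2|Q|^2(N|Q|+1)(2N+1)$. For every infinite path $w$ of
$S$, we have $\widehat w=P(y)$ for some schema $P$ of length at most $K$ and
some $y$.
\end{proposition}

\begin{proof}
Consider one of the at most $2|Q|$ powers $c^k$ given by Lemma~\ref{lem:flat},
and view its copies of $c$ as the rounds of a stretch. The atoms
$\delta\in\Delta$ are uniform on it. At a fixed offset, the counter vector grows
by $\effect(c)$ from each round to the next. So, at a fixed offset, an
inequality $a\cdot x\ge b$ changes its truth value at most once. Cut the stretch
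between two rounds whenever such a change occurs for an inequality in $\Sub$.
This yields at most $N|Q|+1$ stretches, and on each of them all atoms of $\Phi$
are uniform.

Take one of these stretches. Formulae in $\Sub$ have temporal depth at most $N$.
By Corollary~\ref{cor:peeling}, $\widehat w$ carries the same word on all its
rounds, except possibly the first $N$ and the last $N$. Give each exceptional
round the exponent $1$. This part of $\widehat w$ is then a product of at most
$2N+1$ powers of words of length $|c|\le|Q|$.

Altogether, $\widehat w$ is a product of at most $2|Q|(N|Q|+1)(2N+1)$ powers of
words of length at most $|Q|$, and the last exponent is $\omega$.
\end{proof}

\section{Characterizing Labellings with a System of Inequalities}
\label{sec:system}

Let $\sigma=\langle\delta_0,L_0\rangle\langle\delta_1,L_1\rangle\cdots$ be any
word in $\Sigma^\omega$. Let $w=\delta_0\delta_1\cdots$, with counter vectors
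$v_i$. We write $[\psi]_i$ for the statement ``$\psi\in L_i$'', and we let
$[\psi]_{-1}$ be false. In the conditions below, the formula on the left ranges
over $\Sub$.
\begin{description}
\item[(local)] For all $i\ge0$,
\[
\begin{array}{rclcrcl}
[\delta]_i&\Leftrightarrow&\delta=\delta_i,&&
[\alpha\wedge\beta]_i&\Leftrightarrow&[\alpha]_i\wedge[\beta]_i,\\[2pt]
{}[\neg\alpha]_i&\Leftrightarrow&\neg[\alpha]_i,&&
[\alpha\U\beta]_i&\Leftrightarrow&
  [\beta]_i\vee([\alpha]_i\wedge[\alpha\U\beta]_{i+1}),\\[2pt]
{}[\X\alpha]_i&\Leftrightarrow&[\alpha]_{i+1},&&
[\alpha\Since\beta]_i&\Leftrightarrow&
  [\beta]_i\vee([\alpha]_i\wedge[\alpha\Since\beta]_{i-1}),\\[2pt]
{}[\Prev\alpha]_i&\Leftrightarrow&[\alpha]_{i-1}.
\end{array}
\]
\item[(fair)] $[\alpha\U\beta]_i\Rightarrow[\beta]_i$ holds for infinitely
many $i$.
\item[(count)] For all $i\ge0$, \
$[a\cdot x\ge b]_i\Leftrightarrow a\cdot v_i\ge b$.
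\end{description}

\begin{lemma}\label{lem:tableau}
We have $\sigma=\widehat w$ iff $\sigma$ satisfies \textup{(local)},
\textup{(fair)} and \textup{(count)}.
\end{lemma}

\begin{proof}
The word $\widehat w$ satisfies (local) and (count) by the semantics. It
satisfies (fair) because, if $\alpha\U\beta$ holds from some position on, then
$\beta$ holds infinitely often.

Conversely, we show by induction on $\psi\in\Sub$ that $[\psi]_i$ iff
$w,i\models\psi$, for all $i$. This is immediate for atoms, $\neg$, $\wedge$,
$\X$ and $\Prev$. For $\Since$, it follows by an inner induction on $i$. Let
$\psi=\alpha\U\beta$. By (local) and the induction hypothesis, $[\psi]_j$ equals
$[\beta]_j$ if $j$ is decisive, and equals $[\psi]_{j+1}$ otherwise. If there is
a decisive position $\ge i$, then $[\psi]_i$ has the value prescribed by
$(\dagger)$. If there is none, then $[\psi]_j$ is constant and $[\beta]_j$ is
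false for $j\ge i$. By (fair), $[\psi]_i$ is then false, again as prescribed by
$(\dagger)$.
\end{proof}

\begin{lemma}\label{lem:system}
Given a schema $P=\langle u_1,\dots,u_m\rangle$, one can compute, in time
polynomial in $|P|$ and the size of the instance, a system $\mathcal{E}_P$ of
linear inequalities over $y_1,\dots,y_{m-1}$ with the following property. Its
integer solutions are exactly the tuples $y$ of positive integers such that
$P(y)=\widehat w$ for some $w$ with $w,0\models\Phi$.
\end{lemma}

\begin{proof}
We start with the inequalities $y_j\ge1$. By Lemma~\ref{lem:tableau}, it remains
to express that $\sigma=P(y)$ satisfies $[\Phi]_0$, (local), (fair) and (count).

\emph{Conditions on letters.} Together, $[\Phi]_0$ and (local) amount to one
test on the first letter and one test applied to every pair of adjacent letters.
The adjacent pairs of $P(y)$ are those of $u_1\cdots u_mu_m$, and those of
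$u_ju_j$ for each $j<m$ with $y_j\ge2$. Condition (fair) says that, for each
$\alpha\U\beta\in\Sub$, some letter of $u_m$ satisfies the implication. So we
test the first letter of $u_1$, the adjacent pairs of $u_1\cdots u_mu_m$, and
(fair). If one of these tests fails, we add the inequality $0\ge1$. For each
$j<m$ such that an adjacent pair of $u_ju_j$ fails its test, we add $y_j\le1$.

\emph{Condition on counters.} Extend $\effect$ to $\Sigma^*$ by ignoring the
sets of formulae. Consider a letter $\langle\delta,L\rangle$ of $u_j$, preceded
in $u_j$ by the prefix $u$. Number the copies of $u_j$ from $0$. In copy $t$,
the counter vector at this letter is
\[
z(t)=v_0+\sum_{h<j}y_h\,\effect(u_h)+t\,\effect(u_j)+\effect(u).
\]
For each inequality $a\cdot x\ge b$ in $\Sub$, condition (count) requires
$a\cdot z(t)\ge b$ if the inequality belongs to $L$, and $-a\cdot z(t)\ge1-b$
otherwise. Either way, the requirement is $a'\cdot z(t)\ge b'$, with $a'$ and
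$b'$ independent of $t$ and $y$. As $z(t)$ is affine in $t$, the requirement
holds in all copies iff
\[
\begin{array}{llll}
a'\cdot z(0)\ge b'&\text{and}&a'\cdot z(y_j-1)\ge b',&\text{when }j<m,\\[2pt]
a'\cdot z(0)\ge b'&\text{and}&a'\cdot\effect(u_m)\ge0,&\text{when }j=m.
\end{array}
\]
We add these inequalities. They are linear in $y$, there are at most $2N|P|$ of
them, and their coefficients have polynomially many bits.
\end{proof}

\section{The Complexity of Model-checking}
\label{sec:main}

We use the following classical result.

\begin{theorem}[\cite{BT76,Papadimitriou81}]\label{thm:ilp}
Deciding whether $Ay\ge b$ has a solution $y\in\Nat^s$, given
$A\in\Zed^{r\times s}$ and $b\in\Zed^r$ in binary, is in \textup{NP}.
\end{theorem}

This fact is itself a special case of the upper bound. Indeed, a chain of $s$
self-loops can choose $y$, and a single guard can then test $Ay\ge b$.

\medskip
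\noindent\textbf{Algorithm 1} (inputs $S$, $c_0$, $\phi$).
\begin{enumerate}
\item Build the formula $\Phi$ of Lemma~\ref{lem:formula} and the bound $K$ of
Proposition~\ref{prop:short}.
\item Guess a schema $P$ of length at most $K$.
\item Build $\mathcal{E}_P$ and run the procedure of Theorem~\ref{thm:ilp} on
it. Accept if that procedure accepts.
\end{enumerate}

\begin{lemma}\label{lem:algorithm}
Algorithm~1 runs in nondeterministic polynomial time. For flat $S$, it has an
accepting computation iff some run $w$ from $c_0$ satisfies $w,0\models\phi$.
\end{lemma}

\begin{proof}
The number $K$ is polynomial in the size of the input, and a letter of $\Sigma$
is a transition together with $N$ bits. So the guess has polynomial size. The
other steps take polynomial time by Lemmas~\ref{lem:formula}
and~\ref{lem:system} and Theorem~\ref{thm:ilp}.

If the algorithm accepts, Lemma~\ref{lem:system} gives a word $w$ with
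$w,0\models\Phi$. By Lemma~\ref{lem:formula}, it is a run from $c_0$ satisfying
$\phi$. Conversely, let $w$ be such a run. Then $w,0\models\Phi$ by
Lemma~\ref{lem:formula}, and $\widehat w=P(y)$ with $|P|\le K$ by
Proposition~\ref{prop:short}. By Lemma~\ref{lem:system}, $y$ is a solution of
$\mathcal{E}_P$, so guessing $P$ leads to acceptance.
\end{proof}

The lower bound is known even without counters~\cite{SC85,KF11}. We include the
standard reduction.

\begin{lemma}\label{lem:hard}
$\MC$ is \textup{NP}-hard.
\end{lemma}

\begin{proof}
Let $\theta$ be a Boolean formula over $p_1,\dots,p_s$. Take states
$q_0,\dots,q_{s+1}$, a transition from $q_i$ to $q_j$ whenever $i<j$, and a
self-loop on $q_{s+1}$. There is one counter, all guards are $\top$ and all
updates are $0$. For $1\le i\le s$, let $p_i$ hold in $q_i$ only. This system is
flat, and every subset of $\{q_1,\dots,q_s\}$ is the set of those states among
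$q_1,\dots,q_s$ visited by some run from $\langle q_0,0\rangle$. Let $\phi$ be
$\theta$ with each $p_i$ replaced by $\mathtt{F}p_i$. Then $\theta$ is
satisfiable iff some run from $\langle q_0,0\rangle$ satisfies $\phi$.
\end{proof}

Lemmas~\ref{lem:algorithm} and~\ref{lem:hard} prove the main theorem
of~\cite{DDS12}.

\begin{theorem}\label{thm:main}
$\MC$ is \textup{NP}-complete.
\end{theorem}

The corollary on global model-checking in~\cite{DDS12} follows as well.

\begin{corollary}
Given a flat counter system $S$, a state $q_0$ and a $\PLTL$ formula $\phi$, one
can compute an existential Presburger formula defining the set of
$v_0\in\Nat^n$ such that some run from $\langle q_0,v_0\rangle$ satisfies
$\phi$.
\end{corollary}

\begin{proof}
Neither $\Phi$ nor $K$ depends on $v_0$, and $v_0$ enters $\mathcal{E}_P$ only
through $z(t)$, where it occurs linearly. Treat $v_0$ as a tuple of free
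variables and take the finite disjunction
$\bigvee_{|P|\le K}\exists y\ \mathcal{E}_P$.
\end{proof}

\section{Conclusion}

We have reproved that model-checking Past LTL with linear counter constraints is
NP-complete over flat counter systems with constant additive updates. The upper
bound rests on the fact that a run keeps a short description when the truth
values of all subformulae are written on it. With these values in the
certificate, Lemma~\ref{lem:peeling} and the tableau conditions take the place
of the stuttering theorem and of the algorithm for ultimately periodic words.
Disjunctions in guards need no treatment of their own, since a guard is one more
subformula and each label fixes the truth value of every inequality.

We have not revisited the results of~\cite{DDS12} on restricted classes, such as
path schemas with a bounded number of loops. The form of the updates is used
twice, in Proposition~\ref{prop:short} and in Lemma~\ref{lem:system}, each time
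because counter values are affine in the number of iterations of a loop. It
would be interesting to see whether labelled runs also shorten the
$\Sigma_2^P$ upper bound of~\cite{IS16} for affine updates with the finite
monoid property.

\end{document}
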